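# A Short Analysis of Learning From Like-Minded Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Noothigattu, Yan, and Procaccia (2021) consider teachers whose linear rewards are random perturbations of a common reward. Their main guarantee is that matching the teachers' feature expectations yields an approximately optimal policy. We give a much shorter proof, which needs only a second moment of the noise and gives a smaller bound. They also claim that, under every continuous noise distribution, no algorithm beats the uniform mixture of the teachers in the worst case. That claim cannot be proved as stated, because it is false for Gaussian noise. We show that its conclusion holds exactly when zero is outside the support of the noise, in which case a four-action example proves it. The same example gives an approximate, finite-sample version for every continuous distribution.

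## 1 Introduction

In a *Markov decision process (MDP)*, an agent chooses actions, moves between states, and collects rewards. In *inverse reinforcement learning (IRL)*, the rewards are hidden, and a learner has to act well after watching a teacher who knows them (Abbeel and Ng 2004).

Noothigattu, Yan, and Procaccia (2021), henceforth NYP, replace the teacher by a population of *like-minded* teachers, each of whom optimizes a noisy copy of the true reward. Their guarantee for this setting is proved by integrating a sub-exponential tail bound. Their lower bound uses a six-feature MDP tuned by the intermediate value theorem. This leads to our question:

> *Which properties of the noise do these conclusions need, and how directly do they follow from the optimality of each teacher?*

**Model and Results.** We keep the model of NYP. Rewards are linear in $d$ features, the true weight vector is $\mathbf w^\star$, and teacher $i$ acts optimally for $\mathbf w^\star+\boldsymbol\eta_i$.

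The main guarantee of NYP has two steps: feature matching tracks the uniform mixture of the teachers' policies (their Theorem 3.2), and this mixture is nearly optimal (their Theorem 4.1). Sections 3 and 4.1 prove both at full strength. The first proof only streamlines theirs. The real simplification is in the second, where one use of Cauchy–Schwarz replaces the whole tail analysis. This also removes two of the three error terms, the sub-exponential hypothesis, and the independence of coordinates.

Section 4.2 concerns the accompanying impossibility result (their Theorem 4.3). We do not prove it as stated, since it is false. We determine exactly which noise distributions satisfy it, and we prove two other senses in which the mixture is optimal in the worst case. Section 5 contains the refutation and locates the error in the original argument.

Our only external tools, beyond elementary probability, are Hoeffding's inequality and the existence of deterministic stationary optimal policies.

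**Related work.** The argument of Section 3 goes back to Abbeel and Ng (2004). Comparing a perturbed optimizer with an unperturbed one is a standard step in the analysis of follow-the-perturbed-leader (Kalai and Vempala 2005), and it is also Equation (7) of NYP. Berthet et al. (2020, Proposition 2.3) bound the loss of a perturbed optimizer linearly in the noise scale, assuming a positive differentiable density. Our lower bounds use Le Cam's two-point method (see Tsybakov 2009). Their action set resembles the one in Appendix D of NYP, which is used there to bound the mixture alone.

Section 5 is closest to the inversion of choice probabilities in econometrics (Hotz and Miller 1993; Sørensen and Fosgerau 2020), and it borrows the monotonicity principle used in that literature (Shi, Shum, and Song 2018). Berthet et al. (2020, Proposition 2.2) obtain invertibility for full-dimensional polytopes and positive differentiable densities, which essentially covers the Gaussian case. What we add is the conflict with the claim of NYP, the exact condition on the noise, and a direct proof. We know of no earlier correction.

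Kim et al. (2026) study multiple imperfect teachers in a different model, where known bounds on suboptimality take the place of a noise distribution.

## 2 MDP Notation

An MDP has finite sets of states and actions, a transition kernel, an initial distribution, a discount factor $\gamma\in[0,1)$, and features $\phi(s,a)\in\mathbb R^d$. For a trajectory $\tau=((s_0,a_0),\dots,(s_L,a_L))$ and a policy $\pi$, put
$$
\phi(\tau)=\sum_{t=0}^L\gamma^t\phi(s_t,a_t),\qquad
\mu(\pi)=\mathbb E\Big[\sum_{t=0}^\infty\gamma^t\phi(s_t,a_t)\,\Big|\,\pi\Big].
$$
The *reward* and the *loss* of $\pi$ under a weight vector $\mathbf w$ are
$$
R^{\mathbf w}(\pi)=\mathbf w^\top\mu(\pi),\qquad
\ell^{\mathbf w}(\pi)=\max_{\pi'}R^{\mathbf w}(\pi')-R^{\mathbf w}(\pi).
$$
The maximum is attained in the finite set $\Pi$ of deterministic stationary policies (Puterman 1994). We write $\pi[\mathbf w]\in\Pi$ for a maximizer, chosen by any fixed measurable rule.

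A distribution over policies is itself a policy: draw one at the start and follow it. Its feature expectation, reward, and loss are the corresponding averages.

The features are *normalized* if $\|\phi(s,a)\|_\infty\le1$ for all $s,a$. In that case,
$$
\|\phi(\tau)\|_\infty\le\frac1{1-\gamma}\quad\text{and}\quad\|\mu(\pi)\|_\infty\le\frac1{1-\gamma}.\tag{1}
$$

## 3 Tracking the Uniform Mixture

Fix $\mathbf w^\star$ and let $\pi^\star=\pi[\mathbf w^\star]$. Teacher $i\in\{1,\dots,n\}$ has weights $\mathbf w_i=\mathbf w^\star+\boldsymbol\eta_i$, follows $\pi_i=\pi[\mathbf w_i]$, and produces a trajectory $\tau_i$ of length $L$. The pairs $(\mathbf w_i,\tau_i)$ are independent across teachers. The *uniform mixture* $\pi^u$ follows a uniformly chosen $\pi_i$.

**Definition 3.1 (NYP).** A policy $\pi$ *$\epsilon$-matches* the trajectories if $\|\mu(\pi)-\frac1n\sum_i\phi(\tau_i)\|_2\le\epsilon$.

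**Theorem 3.2.** *Let the features be normalized, let $\|\mathbf w^\star\|_2\le1$, and suppose that*
$$
n\ge\frac{18\,d\ln(2/\delta)}{\epsilon^2(1-\gamma)^2}
\quad\text{and}\quad
\gamma^L\le\frac{(1-\gamma)\epsilon}{3\sqrt d}.
$$
*With probability at least $1-\delta$, every policy $\tilde\pi$ that $\epsilon/3$-matches the trajectories satisfies*
$$
\big|R^{\mathbf w^\star}(\tilde\pi)-\mathbb E[R^{\mathbf w^\star}(\pi^u)]\big|\le\epsilon .
$$

The proof is in Appendix A. Taking the $\mathbf w_i$ to be deterministic gives Theorem 3.2 of NYP, with the same condition on $L$ and with 18 in place of 72. Allowing them to be random lets us combine the theorem directly with the next one.

## 4 How Much Does the Uniform Mixture Lose?

From now on, the $\boldsymbol\eta_i$ are copies of one random vector $\boldsymbol\eta$. We first bound the loss of the mixture, and then ask whether another algorithm could lose less.

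### 4.1 A Second Moment Controls the Loss

A teacher gives up true reward only if the noise makes up the difference. The loss is therefore bounded by the size of the noise.

**Theorem 4.1.** *Let the features be normalized, and let $u=\frac1d\mathbb E\|\boldsymbol\eta\|_2^2<\infty$. For every $\mathbf w^\star$,*
$$
\mathbb E[R^{\mathbf w^\star}(\pi^u)]\ge R^{\mathbf w^\star}(\pi^\star)-\frac{2d\sqrt u}{1-\gamma}.
$$
*If $\mathbb E\boldsymbol\eta=0$, the factor 2 can be dropped.*

*Proof.* Since $\pi_i$ is at least as good as $\pi^\star$ under $\mathbf w^\star+\boldsymbol\eta_i$, and by (1),
$$
(\mathbf w^\star)^\top\big(\mu(\pi^\star)-\mu(\pi_i)\big)
\le\boldsymbol\eta_i^\top\mu(\pi_i)-\boldsymbol\eta_i^\top\mu(\pi^\star)
\le\frac{2\|\boldsymbol\eta_i\|_1}{1-\gamma}.
$$
By Cauchy–Schwarz, $\mathbb E\sum_k|\eta_{ik}|\le\big(d\,\mathbb E\sum_k\eta_{ik}^2\big)^{1/2}=d\sqrt u$. Take expectations and average over $i$. If $\mathbb E\boldsymbol\eta=0$, then $\boldsymbol\eta_i^\top\mu(\pi^\star)$ has mean zero, so only $\boldsymbol\eta_i^\top\mu(\pi_i)$ has to be bounded. ∎

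Theorem 4.1 of NYP assumes in addition that the $\eta_{ik}^2$ are independent and sub-exponential with parameters $(\nu,b)$. It bounds the gap by $O(d\sqrt u+\nu\sqrt{d/u}+b/\sqrt u)$, suppressing the dependence on $\gamma$. The exact bound in their Appendix C is $2d\sqrt u/(1-\gamma)$ plus two nonnegative terms. Our theorem therefore implies both forms.

Adding the bounds of Theorems 3.2 and 4.1 gives the main guarantee.

**Corollary 4.2.** *Under the hypotheses of both theorems, with probability at least $1-\delta$, every policy that $\epsilon/3$-matches the trajectories has loss at most $2d\sqrt u/(1-\gamma)+\epsilon$ under $\mathbf w^\star$.*

### 4.2 The Mixture is Unbeatable Exactly When the Noise Avoids Zero

In this subsection, the coordinates of $\boldsymbol\eta$ are drawn independently from a distribution $\mathcal D$ on $\mathbb R$. Let $\mathcal P(\mathbf w)$ be the law of $\pi[\mathbf w+\boldsymbol\eta]$. Viewed as a policy, $\mathcal P(\mathbf w^\star)$ is the uniform mixture of an infinite population, and its reward is $\mathbb E[R^{\mathbf w^\star}(\pi^u)]$. This is the benchmark in the lower bound of NYP.

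As in that bound, an *algorithm* is any map $\mathcal A$ from distributions over policies to randomized policies. Call $\mathcal D$ *hard* if there is an MDP in which, for every algorithm $\mathcal A$, some $\mathbf w^\star$ satisfies
$$
R^{\mathbf w^\star}\big(\mathcal A(\mathcal P(\mathbf w^\star))\big)
\le R^{\mathbf w^\star}\big(\mathcal P(\mathbf w^\star)\big)
<R^{\mathbf w^\star}(\pi^\star).\tag{2}
$$
Theorem 4.3 of NYP asserts that every continuous $\mathcal D$ is hard. The correct statement is the following.

**Theorem 4.3.** *A distribution $\mathcal D$ is hard if and only if $\mathcal D([-c,c])=0$ for some $c>0$.*

We use the *cube MDP* $C_d$, which has one state, action set $\{-1,1\}^d$, and features $\phi(s,a)=a$. In it, a teacher whose weights are all nonzero plays the vector of their signs.

*Proof.* Suppose that $\mathcal D([-c,c])=0$. In $C_2$, consider the two ground truths $\pm(c,-c)$. Under either one, teacher $i$ almost surely plays $(\operatorname{sign}\eta_{i1},\operatorname{sign}\eta_{i2})$. The two signs have the same mean, so the mixture earns $0$, while the optimum is $2c/(1-\gamma)>0$. An algorithm receives the same input in both cases, so it returns the same policy. The two rewards of that policy sum to zero, so one of them is at most $0$. This proves (2).

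If there is no such $c$, then $\Pr[\|\boldsymbol\eta\|_\infty\le r]=\mathcal D([-r,r])^d>0$ for all $r>0$. In every MDP, Theorem 5.1 below then gives an algorithm that is optimal for all $\mathbf w^\star$, and (2) fails for that algorithm. ∎

By decreasing $c$, we can also arrange that $\|\mathbf w^\star\|_2\le1$ in the example. The cube gives two further forms of worst-case optimality, proved in Appendix B.

**Theorem 4.4.** *Let $\epsilon\in(0,1)$.*

*(a) For every $d$ and $0<\sigma\le1/\sqrt d$, there is a continuous $\mathcal D$ with mean zero and variance at most $\sigma^2$ such that, in $C_d$, every algorithm has loss at least $(1-\epsilon)d\sigma/(1-\gamma)$ for some $\mathbf w^\star$ with $\|\mathbf w^\star\|_2\le1$.*

*(b) For every continuous $\mathcal D$, every $n$, and every rule $\mathcal B$ that maps $\pi_1,\dots,\pi_n$ to a randomized policy in $C_2$, some $\mathbf w^\star$ with $\|\mathbf w^\star\|_2\le1$ satisfies*
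$$
\mathbb E\big[\ell^{\mathbf w^\star}(\mathcal B(\pi_1,\dots,\pi_n))\big]\ge(1-\epsilon)\,\mathbb E\big[\ell^{\mathbf w^\star}(\pi^u)\big]>0.
$$

By part (a), once the worst case includes the choice of noise, no algorithm improves on the mean-zero bound of Theorem 4.1, even in the constant. Part (b) covers all the distributions in the original claim. In exchange, it loses a factor $1-\epsilon$, and its ground truth may shrink as $n$ grows.

## 5 Recovering the Optimal Policy

It remains to show that the population determines an optimal policy whenever the noise can be arbitrarily small. This includes all Gaussian and Laplace distributions.

### 5.1 Identification From Feature Expectations

The idea is to run two candidate ground truths with the same noise. If they give the same feature expectations, then a teacher's choice under one is almost surely optimal under the other. Teachers with very little noise then reveal an optimal policy.

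**Theorem 5.1.** *Fix an MDP and a noise law such that $\Pr[\|\boldsymbol\eta\|_\infty\le r]>0$ for all $r>0$. There is an algorithm $\mathcal A$ such that, for every $\mathbf w^\star\in\mathbb R^d$, the policy $\mathcal A(\mathcal P(\mathbf w^\star))$ is optimal for $\mathbf w^\star$.*

The proof is in Appendix C. The algorithm depends on the MDP and the noise law. This is allowed, because the claim of NYP quantifies over algorithms after both are fixed.

The refutation does not rest on tie-breaking. The algorithm uses only the feature expectation of its input, and with independent continuous noise coordinates, policies with different feature expectations tie with probability zero.

### 5.2 The Gap in the Original Argument

In their Appendices F.2 and G, NYP start from a two-feature example in which three actions are equally popular. They append features on which $\mathbf w^\star$ vanishes, and conclude that the actions remain equally popular. But teachers optimize $\mathbf w^\star+\boldsymbol\eta_i$, which does not vanish on the new features.

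The failure can be checked in their own six-feature MDP. Its three feature vectors are cyclic block shifts of one another, so they form an equilateral triangle. Under $\mathcal N(0,\sigma^2I)$ noise, the differences between the actions' rewards therefore have the same joint law as if the three rewards received i.i.d. Gaussian perturbations. An action with strictly higher true reward is then strictly more popular, so choosing the most popular action is optimal.

## 6 Discussion

The two conclusions of NYP depend on different properties of the noise. Approximate optimality of feature matching needs only that the noise be small on average. Impossibility with unlimited data requires that the noise stay away from zero.

Theorem 5.1 assumes a known noise law and exact population data, and it makes no claim about running time. Theorem 4.4(b) shows that no fixed number of teachers can reduce the mixture's loss by a constant factor for all ground truths. It would be interesting to find the number of teachers needed to reach a prescribed additive loss.

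## References

Abbeel, P.; and Ng, A. Y. 2004. Apprenticeship Learning via Inverse Reinforcement Learning. In *ICML*.

Berthet, Q.; Blondel, M.; Teboul, O.; Cuturi, M.; Vert, J.-P.; and Bach, F. 2020. Learning with Differentiable Perturbed Optimizers. arXiv:2002.08676.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* 58: 13–30.

Hotz, V. J.; and Miller, R. A. 1993. Conditional Choice Probabilities and the Estimation of Dynamic Models. *Review of Economic Studies* 60(3): 497–529.

Kalai, A.; and Vempala, S. 2005. Efficient Algorithms for Online Decision Problems. *Journal of Computer and System Sciences* 71(3): 291–307.

Kim, K.; Deshmukh, S.; Vlassis, N.; and Zhang, J. 2026. Inverse Reinforcement Learning without an Optimal Demonstrator: A Feasible Reward Set Approach. arXiv:2605.30903.

Noothigattu, R.; Yan, T.; and Procaccia, A. D. 2021. Inverse Reinforcement Learning From Like-Minded Teachers. In *AAAI*. doi:10.1609/aaai.v35i10.17110. Our numbering refers to the version with appendices.

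Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Shi, X.; Shum, M.; and Song, W. 2018. Estimating Semi-parametric Panel Multinomial Choice Models Using Cyclic Monotonicity. *Econometrica* 86(2). arXiv:1604.06145.

Sørensen, J. R.-V.; and Fosgerau, M. 2020. How McFadden Met Rockafellar and Learnt to Do More With Less. Discussion Paper 20-01, Department of Economics, University of Copenhagen.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

# Appendix

## A Proof of Theorem 3.2

Hoeffding's inequality (1963) states that the average $\bar Z$ of $n$ independent variables with values in $[-B,B]$ satisfies $\Pr[|\bar Z-\mathbb E\bar Z|>x]\le2e^{-nx^2/(2B^2)}$ for $x>0$.

Put $B=\sqrt d/(1-\gamma)$ and $Z_i=(\mathbf w^\star)^\top\phi(\tau_i)$. Each one-step reward has absolute value at most $\sqrt d$. Hence $|Z_i|\le B$, and truncation changes a trajectory's reward by at most $\gamma^LB\le\epsilon/3$. Now
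$$
\big|R^{\mathbf w^\star}(\tilde\pi)-\mathbb E[R^{\mathbf w^\star}(\pi^u)]\big|
\le\big|R^{\mathbf w^\star}(\tilde\pi)-\bar Z\big|
+\big|\bar Z-\mathbb E\bar Z\big|
+\big|\mathbb E\bar Z-\mathbb E[R^{\mathbf w^\star}(\pi^u)]\big|.
$$
The first term is at most $\epsilon/3$ by matching and $\|\mathbf w^\star\|_2\le1$. The third is at most $\epsilon/3$ by the truncation bound. The second exceeds $\epsilon/3$ with probability at most $2e^{-n\epsilon^2/(18B^2)}\le\delta$. ∎

## B Proof of Theorem 4.4

Let $\mathbf v\in\{-c,c\}^d$. In $C_d$, the optimal reward under both $\mathbf v$ and $-\mathbf v$ is $g=dc/(1-\gamma)$, so every policy satisfies
$$
\ell^{\mathbf v}(\pi)+\ell^{-\mathbf v}(\pi)=2g.\tag{3}
$$

(a) Take $c=(1-\epsilon)\sigma$, and let $\mathcal D$ be uniform on $[-\sigma,-c]\cup[c,\sigma]$. Under both $\pm\mathbf v$, teachers almost surely play the signs of their noise, so an algorithm returns the same policy. By (3), one of its two losses is at least $g$.

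(b) Since $\mathcal D$ is continuous, we can choose $0<c\le1/\sqrt2$ with $p=\mathcal D([-c,c])\le\epsilon/(2n)$. Let $\mathbf v=(c,-c)$, and use the same noise under both $\pm\mathbf v$. With probability at least $1-\epsilon$, all $2n$ noise coordinates lie outside $[-c,c]$. On that event, $\mathcal B$ has the same input and output in both cases. Losses are nonnegative, so by (3) its expected loss is at least $(1-\epsilon)g$ under one of $\pm\mathbf v$.

Under either ground truth, the expected reward of $\pi^u$ is
$$
\frac c{1-\gamma}\,\mathbb E_{x\sim\mathcal D}\big[\operatorname{sign}(x+c)-\operatorname{sign}(x-c)\big]=pg.
$$
Its expected loss is therefore $(1-p)g\in(0,g]$. ∎

## C Proof of Theorem 5.1

**The algorithm.** Given a distribution $Q$, choose any $\mathbf w$ with $\mu(\mathcal P(\mathbf w))=\mu(Q)$. If there is none, return an arbitrary policy. Each event $\{\|\boldsymbol\eta\|_\infty\le1/j\}$ has positive probability and $\Pi$ is finite, so some $\hat\pi\in\Pi$ satisfies
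$$
\Pr\big[\pi[\mathbf w+\boldsymbol\eta]=\hat\pi\ \text{ and }\ \|\boldsymbol\eta\|_\infty\le1/j\big]>0\tag{4}
$$
for infinitely many positive integers $j$. Return $\hat\pi$.

**Correctness.** Let $Q=\mathcal P(\mathbf w^\star)$, so that a suitable $\mathbf w$ exists. Using the same noise in both terms, define
$$
\Delta=\mu\big(\pi[\mathbf w^\star+\boldsymbol\eta]\big)-\mu\big(\pi[\mathbf w+\boldsymbol\eta]\big).
$$
This random vector is bounded, and it has mean zero by the choice of $\mathbf w$. Optimality of the two policies gives $(\mathbf w+\boldsymbol\eta)^\top\Delta\le0\le(\mathbf w^\star+\boldsymbol\eta)^\top\Delta$, and hence
$$
0\le(\mathbf w^\star+\boldsymbol\eta)^\top\Delta\le(\mathbf w^\star-\mathbf w)^\top\Delta .
$$
The right side has mean zero, so the middle term vanishes almost surely. That is, $\pi[\mathbf w+\boldsymbol\eta]$ is almost surely optimal for $\mathbf w^\star+\boldsymbol\eta$.

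By (4), there is therefore a sequence $\mathbf z_j\to0$ such that $\hat\pi$ is optimal for each $\mathbf w^\star+\mathbf z_j$. For every policy $\pi$ we have $(\mathbf w^\star+\mathbf z_j)^\top(\mu(\hat\pi)-\mu(\pi))\ge0$. Passing to the limit shows that $\hat\pi$ is optimal for $\mathbf w^\star$. ∎
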